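# How to Learn New Facts with No More Forgetting Than Weight Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning a language model on new facts damages facts that it already knew. Self-distillation reduces the damage in experiments, but existing explanations concern linear or otherwise special models. We prove a guarantee that holds for every architecture and uses no pre-training data. We assume that the facts to be learned are a random subset of a pool of candidates, and that each candidate has a weight edit that installs it on its own under Gaussian weight noise.

A calibrated form of self-distillation then produces a total update that, over the subset and the method's own randomness, is distributed *exactly* as that noise. Every old fact is lost with the same probability as under noise alone, however many facts are added. Given that a fact was selected, the update is close to noise plus that fact's own edit, provided its accumulated overlap with earlier edits is small and there are enough candidates per fact. Its recall probability never changes afterwards.

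The number of candidates per fact must be exponential in the squared edit-to-noise ratio, and we find the exponent. Approximate sampling takes time polynomial in the pool size, the dimension and the edit size. If edits are on average at least as large as the noise scale, and their overlaps are bounded once shared directions are removed, the method handles a constant fraction of the facts that any procedure with the same guarantee can handle at comparable accuracy.

## 1 Introduction

A model that is fine-tuned on unfamiliar facts begins to give wrong answers to questions it used to answer correctly (Gekhman et al., 2024). Kaplan et al. (2026) trace this to overlap between the representations of new and stored subjects, and find that self-distillation removes most of it. They explain their findings with a first-order analysis of a linear associative memory, in which forgetting grows with the number of new facts times their mean squared overlap with a stored key.

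That leaves the main question open. *Can a nonlinear network be guaranteed to absorb many facts into its weights without damaging knowledge that the fine-tuner never sees?* Linearization is an uncertain guide: the keys drift during training (Kaplan et al., 2026), and first-order predictions can fail over a full run (Su and Zhang, 2026).

The only certificate we know that needs neither an architecture nor old data is randomized smoothing of the weights (Cohen et al., 2019; Bansal et al., 2022). It protects knowledge that survives Gaussian weight noise, but only against updates whose total norm is a few times the per-weight noise scale. The number of edits it covers therefore does not grow with the model.

The noise itself is far larger than this. With $P$ weights, its norm is about $\sqrt P$ times the noise scale. We use that room by making the update *be* a sample of the noise, correlated with the new facts in such a way that it stores them.

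This work makes three contributions.

1. **Exact stability.** When the new facts are a random subset of a candidate pool, a convex self-distillation objective yields an exactly Gaussian update at every time. In any network, expected forgetting then equals that of noise (§3).
2. **Many edits behave like one.** From the viewpoint of each new fact, the final model resembles a noisy model that received only that fact's edit. The error is explicit, is computable before training, and has no dependence on the architecture (§3).
3. **Optimality.** We prove lower bounds for every procedure with a Gaussian update. For bounded overlaps and edits no smaller than the noise scale, we match them up to a constant factor in the number of facts. We also apply the method to an associative memory with strongly overlapping keys (§4).

## 2 Forgetting Can Be Measured Against Weight Noise

### 2.1 Preliminary: Facts and Edits

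Let $\theta_0\in\mathbb R^P$ be the pretrained weights and fix a noise scale $\sigma>0$. We write updated weights as $\theta_0+\sigma\Delta$, so that all updates are in units of $\sigma$. Let $\gamma_v=\mathcal N(v,I_P)$ and $\gamma=\gamma_0$. Logarithms are natural, and $W_2$ is the quadratic Wasserstein distance.

A **fact** is represented by the measurable set $A\subseteq\mathbb R^P$ of updates under which the model answers it correctly. No other property of the network is used. The same description covers a skill or a benchmark.

An old fact is *robust* if $\gamma(A)$ is close to one. An **edit** for a new fact is a vector $v$, and it *works under noise* if $\gamma_v(A)$ is close to one. Edits may come from any single-fact method, such as a gradient step or a full nonlinear fine-tuning run. Whether an edit works can be tested using the new fact alone.

### 2.2 Real Facts and Decoys

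There are $n$ candidate facts with fixed edits $v_1,\dots,v_n$. Write
$$b_j=\|v_j\|^2,\qquad \rho_{ij}=\langle v_i,v_j\rangle .$$
Each candidate is independently **real** ($s_j=1$) with probability $\alpha$, and is otherwise a **decoy** ($s_j=0$). The learner sees which is which and must learn only the real facts. The **load** $M=\alpha n$ is their expected number.

This setting arises whenever the new facts are independent draws from a source that can be sampled again, such as a generator of synthetic names and countries. At each step, toss a coin and take either the next real fact or a fresh draw as a decoy. Compute the edit in the same way in both cases. The candidates are then independent of the coins, so we may condition on the candidates.

A **procedure** is any random update $\Delta$ defined jointly with $s=(s_1,\dots,s_n)$. It is **white** if $\Delta\sim\gamma$, over $s$ and its internal randomness.

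Whiteness is forced if no unseen fact may fare worse than under noise. Indeed, if $\Pr[\Delta\in A]\ge\gamma(A)$ for every $A$, then taking complements gives equality.

Simply adding the real edits is far from white, even with zero overlap. For $v_j=\sqrt b\,e_j$, the sum $\sum_j s_jv_j$ has mean $\sqrt{\alpha Mb}$ along the unit vector $n^{-1/2}\sum_je_j$. At fixed $\alpha$, a large enough load destroys an old fact whose margin decreases in that direction.

## 3 Calibrated Self-Distillation Learns Facts with No Excess Forgetting

### 3.1 The Method

Let $\alpha=1/N$ for an integer $N\ge2$. The learner maintains a distribution $\mu_i$ over updates, starting from $\mu_0=\gamma$. It processes candidate $i$ in three steps.

1. **Query the teacher.** Draw $\Delta^{(1)},\dots,\Delta^{(N)}$ from $\mu_{i-1}$ and standard logistic variables $\zeta^{(1)},\dots,\zeta^{(N)}$, all independently. Form the $N$ scores $\langle v_i,\Delta^{(k)}\rangle+\zeta^{(k)}$.
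2. **Calibrate.** Let $T_i$ be the second largest score if $s_i=1$, and the largest if $s_i=0$. Define
$$\ell_i(\Delta)=\frac{1}{1+\exp(T_i-\langle v_i,\Delta\rangle)} .$$
3. **Update.** Set $\mu_i\propto \ell_i^{\,s_i}(1-\ell_i)^{1-s_i}\mu_{i-1}$.

The model released at time $t$ is $\theta_0+\sigma\Delta_t$, with $\Delta_t\sim\mu_t$.

To see why this is self-distillation, let $a_i=\int\ell_i\,d\mu_{i-1}$ be the teacher's prediction on candidate $i$. Expanding the logarithms gives $\mu_t\propto e^{-\mathcal L_t}$, where
$$
\mathcal L_t(\Delta)=\frac{\|\Delta\|^2}{2}
-\underbrace{\sum_{i\le t}(s_i-a_i)\langle v_i,\Delta\rangle}_{\text{learning}}
+\underbrace{\sum_{i\le t}\mathrm{KL}\big(\mathrm{Ber}(a_i)\,\|\,\mathrm{Ber}(\ell_i(\Delta))\big)}_{\text{distillation}} .
\tag{1}
$$
If $v_i$ is proportional to the gradient of the answer's logit, then $\langle v_i,\Delta\rangle$ is the linearized change of that logit at some temperature.

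As in Li and Hoiem (2017) and Kaplan et al. (2026), the penalty is a forward KL from an earlier state of the learner, evaluated on fine-tuning inputs. Here it is binary, it covers decoys, its teacher is refreshed, and the weights are sampled. The objective is strongly convex whatever the network is.

### 3.2 Stability Is Exact, and Overlap Limits Only Plasticity

Define
$$
\Lambda(\rho)=\log\big(1+\alpha(e^\rho-1)\big)-\alpha\rho,
\qquad
\delta(b)=\inf_{0<r\le1}\frac{(2\alpha)^r}{r}\,e^{r(1+r)b/2},
$$
and define the **interference** on candidate $j$ by
$$
I_j=\delta(b_j)+\sum_{i<j}\Lambda(\rho_{ij}).
$$

**Theorem 1.** *Fix any edits $v_1,\dots,v_n$ and any integer $N\ge 2$, and let the $s_j$ be independent Bernoulli$(1/N)$ variables. Calibrated self-distillation has the following properties.*

*(a) For every $t$, $\Delta_t\sim\gamma$.*

*(b) The law $\nu_j$ of $\Delta_t$ given $s_j=1$ is the same for all $t\ge j$.*

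*(c) For every $j$,*
$$
\mathrm{KL}(\gamma_{v_j}\|\nu_j)\le I_j,
\qquad
W_2^2(\gamma_{v_j},\nu_j)\le 2I_j .
$$

The proof is in Appendices A.1–A.3. The calibration makes $(\mu_t)$ a martingale, which gives (a) and (b). For (c), we show that multiplying $\mu_{j-1}$ by $\ell_j$ nearly translates it by $v_j$. The error involves the whole earlier training history, but the calibration bounds its expectation by a sum of pairwise terms.

Both parts of $I_j$ have simple bounds. First,
$$
\Lambda(\rho)\le\alpha(e^\rho-1-\rho)\le\tfrac{\alpha}{2}\,e^{\max(\rho,0)}\rho^2 .
\tag{2}
$$
So if $\rho_{ij}\le K$ for all $i<j$, with $K\ge0$, then
$$
I_j\le\delta(b_j)+\tfrac12e^KS_j,\qquad S_j=\alpha\sum_{i<j}\rho_{ij}^2 .
$$
Here $S_j$ is the expected number of earlier facts times their mean squared overlap with edit $j$. Kaplan et al. use a statistic of this form to predict the loss of an old fact. In Theorem 1 it affects only how well a new fact is written.

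Second, $\delta$ is small when there are enough decoys. For any $r\in(0,1]$,
$$
\delta(b)\le \frac{2e^b}{N},
\qquad\text{and}\qquad
\delta(b)\le\frac{e^{-r^2b/2}}{r}\ \text{ if } N\ge2e^{(1/2+r)b}.
\tag{3}
$$

**Corollary 1 (any network).** *In the setting of Theorem 1:*

*(a) An old fact $A$ is recalled at every time with probability exactly $\gamma(A)$.*

*(b) If candidate $j$ is the fact $A_j$, then for all $t\ge j$,*
$$\Pr[\Delta_t\in A_j\mid s_j=1]\ge\gamma_{v_j}(A_j)-\sqrt{I_j/2}.$$

*(c) If $A_j=\{f_j>0\}$ for an $L$-Lipschitz margin $f_j$, then for all $t\ge j$ and $m>0$,*
$$\Pr[\Delta_t\in A_j\mid s_j=1]\ge\gamma_{v_j}(f_j>m)-2L^2I_j/m^2 .$$

*Proof.* Part (a) is Theorem 1(a), and (b) is Pinsker's inequality. For (c), couple $X\sim\gamma_{v_j}$ and $X'\sim\nu_j$ with $\mathbb E\|X-X'\|^2\le2I_j$. If $f_j(X)>m$ and $f_j(X')\le0$, then $\|X-X'\|>m/L$. Apply Markov's inequality. ∎

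For a sense of scale, take edits of squared norm $b\le\sqrt P$ in random directions, with enough decoys. Then $S_j$ is at most about $Mb^2/P$. Part (b) covers $M\ll P/b^2$ facts in an arbitrary network. Part (c) covers $M\ll P/b$ facts when a single edit earns a margin comparable to $L\sqrt b$.

**Proposition 1 (running time).** *For any $\beta>0$, the method can be implemented with a number of real arithmetic operations polynomial in $n,N,P,\max_jb_j$ and $1/\beta$, so that for every $s$ its output law is within $\beta$ of the exact one in total variation.*

Each probability in Corollary 1 then changes by at most $\beta$. The proof is in Appendix A.4.

> **Insight 1.** With decoys, edits that work one at a time under noise and have small accumulated overlap can be made to work together, at the forgetting cost of the noise alone.

## 4 Overlap Limits Every White Procedure

### 4.1 Lower Bounds and Optimality

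Could a different procedure write many more facts? Define the **distortion** of a procedure by
$$
D=\Big(\frac1n\sum_{j=1}^nW_2^2\big(\mathrm{Law}(\Delta\mid s_j=1),\gamma_{v_j}\big)\Big)^{1/2}.
$$
Let $\Sigma=\frac1n\sum_jv_jv_j^\top$ have eigenvalues $\lambda_k$, and let $\bar b=\operatorname{tr}\Sigma$. Noise that ignores the facts has $D=\sqrt{\bar b}$, so the goal is $D\ll\sqrt{\bar b}$.

**Theorem 2.** *For a fixed pool, every white procedure at load $M\in(0,n)$ satisfies*
$$
D^2\ge\sum_k\big(\sqrt{\lambda_k}-M^{-1/2}\big)_+^2,
\tag{4}
$$
*and, for every $j$,*
$$
W_2\big(\mathrm{Law}(\Delta\mid s_j=1),\gamma_{v_j}\big)\ge\sqrt{b_j}-\sqrt{2\log(n/M)} .
\tag{5}
$$

By (4), the part of the edits in heavily shared directions, where $\lambda_k\gg1/M$, cannot be delivered.

By (5), a vanishing relative error on an edit of squared norm $b$ requires $\log N\ge(1-o(1))\,b/2$. By (3), $\log N\ge(1/2+r)b+\log 2$ makes $\delta(b)$ vanish as $b\to\infty$, for any fixed $r\in(0,1]$. So $b/2$ is the exact exponent of the number of decoys per fact.

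When overlaps are bounded, these are the only two obstructions. Fix a reference load $M^*\in(0,n)$ and $\varepsilon\in(0,1)$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $4/M^*$. Obtain $w_j$ from $\Pi v_j$ by clipping its norm to at most $\sqrt{2\log(n/M^*)}$ and then multiplying by $1-\varepsilon$.

**Theorem 3.** *Suppose that some white procedure has distortion $D^*$ at load $M^*$. Suppose also that $\langle\Pi v_i,\Pi v_j\rangle\le K$ for all $i\ne j$, where $K\ge0$. Run calibrated self-distillation on $w_1,\dots,w_n$ at load $M=n/N$, and put $q=M/M^*$. The result is white, and its distortion with respect to the original edits satisfies*
$$
D\le3D^*+\varepsilon\sqrt{\bar b}+\sqrt{2\varepsilon^{-1}(2q)^\varepsilon+2e^Kq\,\bar b}.
$$
*In particular, if $\bar b\ge1$, then $D\le3D^*+2\varepsilon\sqrt{\bar b}$ whenever $q\le q_0(\varepsilon,K)$, for a positive constant $q_0$ that depends only on $\varepsilon$ and $K$.*

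The comparison holds for each pool separately. The competing procedure may see all the real facts at once and use unlimited computation. Both theorems are proved in Appendix A.5.

> **Insight 2.** For bounded overlaps, the load that a white update can carry is set by the spectrum of the edits and the supply of decoys. Self-distillation attains it up to a constant factor.

### 4.2 An Associative Memory with Strongly Overlapping Keys

We return to the associative memory of Kaplan et al., with $V\ge2$ orthonormal unembeddings. A unit key $k\in\mathbb R^d$ has logits $Wk$, where $W\in\mathbb R^{V\times d}$ is arbitrary. The keys of the old facts are arbitrary and unknown.

Let $U$ be a known subspace shared by the new subjects, with $p=\dim U^\perp$, and let $c\in[0,1)$. Candidate $j$ has answer $y_j$ and key
$$k_j=\sqrt c\,h_j+\sqrt{1-c}\,\xi_j ,$$
where $h_j$ is any unit vector in $U$. The $\xi_j$ are uniform unit vectors in $U^\perp$ and the $y_j$ are uniform answers, all independent. When the $h_j$ coincide, typical cosines between keys are about $c$.

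Call a candidate *reachable* if the logit of its answer initially trails the largest logit by at most $G$.

**Corollary 2.** *Fix $m>0$, $G\ge0$ and $\varepsilon\in(0,1/2]$, and set*
$$b=\frac{16(1+G/m)^2}{1-c}\log\frac V\varepsilon .$$
*Suppose that*
$$p\ge b^2,\qquad N\ge\frac{2e^b}{\varepsilon},\qquad M\le\frac{\varepsilon(1-c)}{16}\cdot\frac{Vp}{b}.$$
*Run the method with $\sigma=m/(2\sqrt{\log(V/\varepsilon)})$ and $v_j=\sqrt b\,e_{y_j}\xi_j^\top$. Then each old fact of margin at least $m$ is lost with probability at most $\varepsilon$. Given that candidate $j$ is real, the probability that it is reachable but not recalled is at most $3\varepsilon$.*

The proof is in Appendix A.6. For fixed $c$, $G/m$ and $\varepsilon$, and $p$ proportional to $d$, the load is $\Omega(Vd/\log V)$. This is the number of parameters up to one logarithm, at any constant overlap below one. The number of decoys per fact is polynomial in $V$, though of high degree.

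## 5 Related Work

**Theories of forgetting.** Overlap governs forgetting in kernel and linear models (Doan et al., 2021; Evron et al., 2022). Recent analyses treat associative memories (Kaplan et al., 2026; Palit et al., 2026), Gaussian mixtures (Balasubramanian and Kasiviswanathan, 2026) and reasoning on graphs (Uemura and Suzuki, 2026). The last of these proves that self-distillation avoids forgetting within its model. Su and Zhang (2026) bound per-fact forgetting for a linear surrogate and test the transfer to real networks empirically. Corollary 1 applies to the network itself, at the price of prescribing the training method.

**Editing and merging.** Task arithmetic adds separately trained updates (Ilharco et al., 2023). It has been studied through linearization (Ortiz-Jimenez et al., 2023) and in a specific nonlinear transformer model (Li et al., 2025). Null-space editing protects knowledge whose keys can be sampled (Fang et al., 2025). Randomized smoothing bounds the failure probability after a shift $w$ by $\Phi(\Phi^{-1}(\varepsilon)+\|w\|)$, where $\varepsilon$ is the failure probability under noise and $\Phi$ is the normal distribution function. For $M$ orthogonal edits $\|w\|=\sqrt{Mb}$, so this covers $M=O(\log(1/\varepsilon)/b)$ regardless of $P$.

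**Sources of the method.** Choosing each likelihood so that the next observation has a prescribed law is the idea of posterior matching (Shayevitz and Feder, 2011). Our rank calibration is the exchangeability argument of conformal prediction (Vovk et al., 2005). Measure-valued martingales built by reweighting are the basis of localization schemes (Eldan, 2013; Chen and Eldan, 2022). The logistic loss between data and decoys comes from noise-contrastive estimation (Gutmann and Hyvärinen, 2010). Carrying information in a sample of unchanged law is perfect steganography (Cachin, 1998), and Liu, Sah and Sawhney (2022) keep a walk exactly Gaussian in order to balance vectors. To our knowledge, the conditional shift bound of Theorem 1(c), its optimality and its use against forgetting are new.

## 6 Conclusion

In any architecture, a random subset of candidate facts can be written by an update that affects prior knowledge exactly as weight noise does. Overlap then limits how faithfully new edits are delivered and has no effect on expected forgetting.

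The guarantee has limits.

- It is useful only at a noise scale that the old facts tolerate and at which single edits work.
- It averages over the choice of real facts, and the decoys must be exchangeable with them.
- The learner stores the edits it has seen, and large edits require many decoys. The lower bound (5) concerns a fixed pool, so fewer decoys may suffice if whiteness is required only on average over a random pool.
- Our theorems concern sampling from (1). They do not cover stochastic gradient descent on the usual token-level distillation loss, and we report no experiments.

## Appendix A: Proofs

**Notation and standard tools.** Write $\mathrm{sp}(x)=\log(1+e^x)$. Let $H_t=(T_i,s_i)_{i\le t}$ be the training history, which determines $\mu_t$.

We use two standard facts about a probability measure $\mu\propto e^{-\mathcal L}$ with $\nabla^2\mathcal L\succeq I$. For $X\sim\mu$, every vector $w$ and every probability measure $\nu$,
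$$
\mathbb E\,e^{\langle w,X-\mathbb EX\rangle}\le e^{\|w\|^2/2},
\tag{6}
$$
$$
W_2^2(\nu,\mu)\le2\,\mathrm{KL}(\nu\|\mu).
\tag{7}
$$
The first follows from the Bakry–Émery criterion and Herbst's argument (Bakry et al., 2014). The second is Talagrand's inequality in the form of Otto and Villani (2000). We also use that KL and $W_2^2$ are jointly convex under mixtures.

### A.1 The training history is that of a Bayesian observer

**Lemma 1.** *There is a joint law of $\Theta\sim\gamma$ and a history $H_n$ such that:*

1. *$H_n$ has the same law as in the algorithm;*
2. *the law of $\Theta$ given $H_t$ is $\mu_t$, for every $t$;*
3. *$\mathbb E\,\ell_i(\Theta)=\alpha$, for every $i$.*

*Proof.* Draw $\Theta\sim\gamma$ and generate the history as follows. Given $H_{i-1}$, let $F_i$ be the distribution function of $\langle v_i,X\rangle+\zeta$, where $X\sim\mu_{i-1}$ and $\zeta$ is an independent logistic variable. It is continuous. Draw $N-1$ fresh independent scores from $F_i$, and let $T_i$ be their maximum. With a fresh logistic $\zeta_i$, put
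$$s_i=\mathbf 1\big[\langle v_i,\Theta\rangle+\zeta_i>T_i\big].$$

We prove claims 1 and 2 by induction. Suppose that $\Theta$ has law $\mu_{i-1}$ given $H_{i-1}$. Then, given $H_{i-1}$, the score of $\Theta$ and the $N-1$ fresh scores are independent draws from $F_i$.

The event that the score of $\Theta$ is the largest has probability $1/N$ and is independent of the order statistics. On this event $T_i$ is the second largest of the $N$ scores, and otherwise it is the largest. So $(T_i,s_i)$ has the same conditional law as in the algorithm.

Moreover, $T_i$ is independent of $\Theta$ given $H_{i-1}$, and
$$\Pr[s_i=1\mid\Theta,T_i,H_{i-1}]=\ell_i(\Theta).$$
By Bayes' rule, the law of $\Theta$ given $H_i$ is $\mu_i$. Taking expectations in the same identity gives claim 3. ∎

### A.2 A logistic update is nearly a translation

**Lemma 2.** *Let $\mu\propto e^{-\mathcal L}$ with $\mathcal L(x)=\|x\|^2/2+R(x)$, where $R$ is smooth and convex with bounded gradient. Fix $v$ and $T$, and put*
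$$b=\|v\|^2,\qquad \ell(x)=(1+e^{T-\langle v,x\rangle})^{-1},\qquad a=\int\ell\,d\mu .$$
*Let $X\sim\mu$, let $\mu^v$ be the law of $X+v$, and let $\mu^+=\ell\mu/a$. Then, for every $r\in(0,1]$,*
$$
\mathrm{KL}(\mu^v\|\mu^+)\le
\mathbb E\big[R(X+v)-R(X)-\langle\nabla R(X),v\rangle\big]+\frac{a^r}{r}e^{r(1+r)b/2}.
$$

*Proof.* Call the expectation on the right $B$. Write $\langle v,X\rangle-T=u+Z$, where $u$ is a constant and $\mathbb EZ=0$. Evaluating both densities at $X+v$ gives
$$
\mathrm{KL}(\mu^v\|\mu^+)=\mathbb E[\mathcal L(X+v)-\mathcal L(X)]+\log a+\mathbb E\,\mathrm{sp}(-u-b-Z).
$$
Integration by parts gives $\mathbb E\nabla\mathcal L(X)=0$. We may therefore subtract $\langle\nabla\mathcal L(X),v\rangle$ inside the first expectation, which shows that it equals $b/2+B$. With $\tau=\log(1/a)-b/2$, we obtain
$$
\mathrm{KL}(\mu^v\|\mu^+)=B-\tau+\mathbb E\,\mathrm{sp}(-u-b-Z).
$$

By (6), $a\le\mathbb Ee^{u+Z}\le e^{u+b/2}$, which rearranges to $-u-b\le\tau$. Since $\mathrm{sp}$ is increasing and $\mathrm{sp}(x)=x+\mathrm{sp}(-x)$,
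$$
\mathrm{KL}(\mu^v\|\mu^+)\le B-\tau+\mathbb E\,\mathrm{sp}(\tau-Z)=B+\mathbb E\,\mathrm{sp}(Z-\tau).
$$

Finally, $(1+e^x)^r\le1+e^{rx}$ implies $\mathrm{sp}(x)\le e^{rx}/r$. A second use of (6) gives
$$
\mathbb E\,\mathrm{sp}(Z-\tau)\le\frac1re^{r^2b/2-r\tau}=\frac{a^r}{r}e^{r(1+r)b/2}. \qquad ∎
$$

### A.3 Proof of Theorem 1

By Lemma 1, $(H_t,\Delta_t)$ has the same law as $(H_t,\Theta)$. Hence $\Delta_t\sim\gamma$. For $t\ge j$, the law of $\Delta_t$ given $s_j=1$ is that of $\Theta$ given $s_j=1$, which does not depend on $t$. This proves (a) and (b).

**Reduction to one step.** Write $\mathbb E_1$ for expectation over the history given $s_j=1$. Since $s_j$ is independent of $H_{j-1}$, this conditioning does not change the law of $H_{j-1}$. Therefore
$$
\mathbb E_1\,\mu_{j-1}^{v_j}=\gamma_{v_j},\qquad\mathbb E_1\,\mu_j=\nu_j .
$$
Each $\mu_j$ satisfies (7). By joint convexity, both claims in (c) follow from
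$$
\mathbb E_1\,\mathrm{KL}(\mu_{j-1}^{v_j}\|\mu_j)\le I_j .
\tag{8}
$$
To prove (8), fix $r\in(0,1]$ and apply Lemma 2 with $v=v_j$, $T=T_j$ and
$$
R(x)=\sum_{i<j}\big[\mathrm{sp}(\langle v_i,x\rangle-T_i)-s_i\langle v_i,x\rangle\big].
$$
Then $\mu=\mu_{j-1}$, $\mu^+=\mu_j$ and $a=a_j$.

**The overlap term.** A direct computation gives
$$
R(x+v_j)-R(x)-\langle\nabla R(x),v_j\rangle
=\sum_{i<j}\Big[\log\big(1+\ell_i(x)(e^{\rho_{ij}}-1)\big)-\rho_{ij}\ell_i(x)\Big].
$$
Each summand is a concave function of $\ell_i(x)$. For $i<j$, the function $\ell_i$ is determined by $H_{j-1}$, so Lemma 1 gives
$$\mathbb E_1\int\ell_i\,d\mu_{j-1}=\mathbb E\,\ell_i(\Theta)=\alpha .$$
Apply Jensen's inequality jointly over the history and $x\sim\mu_{j-1}$. The expected sum is at most $\sum_{i<j}\Lambda(\rho_{ij})$.

**The decoy term.** By the definition of the scores, $a_j=1-F_j(T_j)$. Given $H_{j-1}$ and $s_j=1$, this is distributed as the second smallest of $N$ independent uniform variables on $[0,1]$. Its mean is $2/(N+1)\le2\alpha$, so $\mathbb E_1a_j^r\le(2\alpha)^r$.

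Adding the two terms and taking the infimum over $r$ proves (8). ∎

### A.4 Proof of Proposition 1

Let $b=\max_jb_j$. For every history,
$$I\preceq\nabla^2\mathcal L_t\preceq\kappa I\quad\text{with }\kappa=1+nb/4,\qquad\|\nabla\mathcal L_t(0)\|\le n\sqrt b .$$
Gradient descent therefore finds the minimizer to inverse-polynomial accuracy in polynomial time.

For a potential with these Hessian bounds, Langevin Monte Carlo started from a Gaussian of covariance $I/\kappa$ at the minimizer reaches total variation error $\beta'$ in $\mathrm{poly}(P,\kappa,1/\beta')$ gradient evaluations (Dalalyan, 2017). An error $e$ in the centre of that Gaussian adds at most $\sqrt\kappa\,\|e\|$ in total variation.

The method uses at most $nN+1$ samples. Draw each with error at most $\beta/(nN+1)$, and couple the exact and approximate runs sample by sample. For every $s$, they differ with probability at most $\beta$. ∎

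### A.5 Proofs of Theorems 2 and 3

**Theorem 2.** Let $m_j=\mathbb E[\Delta\mid s_j=1]$ and $\alpha=M/n$. The distance $W_2$ is at least the distance between means, so
$$D^2\ge\frac1n\sum_j\|v_j-m_j\|^2 .$$

The variables $(s_j-\alpha)/\sqrt{\alpha(1-\alpha)}$ are orthonormal. Since $\mathbb E\Delta=0$, we have $\mathbb E[(s_j-\alpha)\Delta]=\alpha m_j$. For a unit vector $u$, Bessel's inequality gives
$$
\frac{\alpha}{1-\alpha}\sum_j\langle u,m_j\rangle^2\le\mathbb E\langle u,\Delta\rangle^2=1,
\qquad\text{so}\qquad
\frac1n\sum_j\langle u,m_j\rangle^2\le\frac1M .
$$
Let $(u_k)$ be an orthonormal eigenbasis of $\Sigma$. The triangle inequality in $\mathbb R^n$ gives
$$
\Big(\frac1n\sum_j\langle u_k,v_j-m_j\rangle^2\Big)^{1/2}\ge\big(\sqrt{\lambda_k}-M^{-1/2}\big)_+ .
$$
Squaring and summing over $k$ proves (4).

For (5), note that the law of $\Delta$ given $s_j=1$ is at most $\gamma/\alpha$. For a unit vector $u$ and $z>0$, Jensen's inequality then gives $e^{z\langle u,m_j\rangle}\le e^{z^2/2}/\alpha$. Optimizing over $u$ and $z$ yields $\|m_j\|\le\sqrt{2\log(1/\alpha)}$, and (5) follows. ∎

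**Theorem 3.** Whiteness is Theorem 1(a). Put $N^*=n/M^*$, so that $q=N^*/N$.

*Cost of modifying the edits.* We have
$$
\|v_j-w_j\|\le\|v_j-\Pi v_j\|+\big(\sqrt{b_j}-\sqrt{2\log N^*}\big)_++\varepsilon\sqrt{b_j}.
$$
The mean square over $j$ of the first term is $\sum_{\lambda_k>4/M^*}\lambda_k$. For these eigenvalues, $\sqrt{\lambda_k}-(M^*)^{-1/2}\ge\sqrt{\lambda_k}/2$, so (4) bounds the sum by $4(D^*)^2$. By (5), the mean square of the second term is at most $(D^*)^2$. Hence
$$
\Big(\frac1n\sum_j\|v_j-w_j\|^2\Big)^{1/2}\le3D^*+\varepsilon\sqrt{\bar b}.
\tag{9}
$$

*Cost of writing them.* Since $(1+\varepsilon)(1-\varepsilon)^2\le1$, we have $(1+\varepsilon)\|w_j\|^2/2\le\log N^*$. Taking $r=\varepsilon$ in the definition of $\delta$ gives
$$\delta(\|w_j\|^2)\le\varepsilon^{-1}(2q)^\varepsilon .$$

Each $w_j$ is $\Pi v_j$ times a number in $[0,1]$. So $\langle w_i,w_j\rangle\le K$ for $i\ne j$, and by (2),
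$$
\frac1n\sum_j\sum_{i<j}\Lambda(\langle w_i,w_j\rangle)
\le\frac{\alpha e^K}{4n}\sum_{i,j}\langle\Pi v_i,\Pi v_j\rangle^2
=\frac{Me^K}{4}\operatorname{tr}\big[(\Pi\Sigma\Pi)^2\big]
\le e^Kq\,\bar b .
$$
The last step uses $\Pi\Sigma\Pi\preceq(4/M^*)I$. Theorem 1(c) now gives
$$
\frac1n\sum_jW_2^2(\nu_j,\gamma_{w_j})\le2\varepsilon^{-1}(2q)^\varepsilon+2e^Kq\,\bar b .
$$
Combine this with (9), using $W_2(\gamma_{w_j},\gamma_{v_j})=\|v_j-w_j\|$ and Minkowski's inequality. For the final claim, choose $q_0$ so that $2\varepsilon^{-1}(2q_0)^\varepsilon+2e^Kq_0\le\varepsilon^2$. ∎

### A.6 Proof of Corollary 2

**Old facts.** Under $\Delta\sim\gamma$, the difference of two logits at a unit key changes by an $\mathcal N(0,2\sigma^2)$ variable. Some competitor therefore gains at least $m$ on the correct answer with probability at most $Ve^{-m^2/4\sigma^2}=\varepsilon$. Apply Corollary 1(a).

**New facts.** Condition on the pool. The edit $v_j$ raises the logit of $y_j$ at $k_j$ by
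$$\sigma\sqrt{b(1-c)}=2(G+m)$$
and leaves the other logits unchanged. If candidate $j$ is reachable, its margin under $\gamma_{v_j}$ thus exceeds $G+m$ with probability at least $1-\varepsilon$.

The margin is $\sqrt2\sigma$-Lipschitz in $\Delta$. By Corollary 1(c), a reachable real fact is missed with probability at most
$$
\varepsilon+\frac{4\sigma^2I_j}{(G+m)^2}=\varepsilon+\frac{16I_j}{b(1-c)} .
\tag{10}
$$

Now average over the pool. For $i\neq j$, the overlap $\rho_{ij}=b\,\mathbf 1[y_i=y_j]\langle\xi_i,\xi_j\rangle$ has mean zero. The variable $\langle\xi_i,\xi_j\rangle$ is symmetric, and its even moments are at most those of $\mathcal N(0,1/p)$. Since $p\ge b^2$,
$$
\mathbb E\big[e^{\rho_{ij}}-1-\rho_{ij}\big]\le\frac{e^{b^2/2p}-1}{V}\le\frac{b^2}{Vp}.
$$
By (2) and (3), $\mathbb EI_j\le\varepsilon+Mb^2/(Vp)$. Finally, $b(1-c)\ge16$, so the mean of (10) is at most
$$
2\varepsilon+\frac{16Mb}{(1-c)Vp}\le3\varepsilon . \qquad ∎
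$$
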